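\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\SReg}{\mathrm{SReg}}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Shrink}{Shrink}
\DeclareMathOperator{\tr}{tr}

\title{Unexplained Verdicts: Oracles, Merges, and\\ Online Learning with an Unknown Fairness Metric}
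\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator may be willing to say that a decision rule is unfair without saying to whom. Gillen, Jung, Kearns and Roth (2018) showed how to run a linear contextual bandit under an unknown fairness metric when every violated pair is reported. They asked what happens when the learner is told only whether a violation occurred. We answer this question. One bit per round suffices for $\tilde O(\sqrt T)$ regret with $O(\log T)$ unfair rounds, against adversarial contexts. The price is an additive regret term exponential in the number $k$ of individuals per round, and no learner can avoid it.

We also find exactly where the exponential price begins. Suppose the oracle must accept policies whose violations are at most $\alpha$, must reject those with a violation above $\beta$, and is adversarial in between. For metrics of bounded diameter, the regret is polynomial in $k$ when $\beta<2\alpha$. When $\beta\ge2\alpha$, every learner can be forced to fail for $2^{\Omega(k)}$ rounds.

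Our starting point is an idea of Dwork, Ilvento, Rothblum and Sur: metric information can be drawn from an accept/reject oracle by merging classifiers.
\end{abstract}

\section{Introduction}

Individual fairness~\cite{DHPRZ} bounds the difference between two people's chances of a good outcome by their distance in a task-specific metric. The metric is rarely available. Gillen, Jung, Kearns and Roth~\cite{GJKR} proposed to learn it on the job. In each of $T$ rounds a learner sees $k$ individuals, described by $p$ attributes, and announces the probability with which it will select each one. An auditor who knows a Mahalanobis metric then lists the pairs that were treated unfairly. Their learner violates fairness by more than $\eps$ in $O(k^2p^2\log(p/\eps))$ rounds. With $\eps$ of order $1/T$, its regret to the best fair policy is $\tilde O(k^2p^2\log T+p\sqrt T)$.

In their concluding section, Gillen {\it et al.}\ ask how far this feedback can be weakened. The auditor might report only some of the violated pairs, or might say only whether there was a violation. The first question was taken up by Bechavod, Jung and Wu~\cite{BJW}, whose auditor reports one pair. To our knowledge the second has remained open.

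A single bit is hard to use. A reported pair gives a linear inequality on the matrix that defines the metric, whereas a bare rejection says only that one of $\binom k2$ inequalities holds. The learner cannot ask follow-up questions, since the next round brings new individuals. An acceptance does not reveal that a better fair policy was available.

Dwork, Ilvento, Rothblum and Sur~\cite{DIRS} studied such bare verdicts for a different purpose. They showed that an oracle which accepts or rejects whole classifiers gives away a coarse metric, even if it is \emph{weak}, meaning that it may answer arbitrarily near the boundary of fairness. Their sharpest extractor \emph{merges} accepted classifiers, by taking coordinatewise maxima or minima, and checks whether the result is still accepted. It queries every binary classifier on a fixed population, so it cannot be run online. Merging nevertheless gives the online learner what it needs. If the current policy is fair but suboptimal, then a small \emph{partial} merge with the unknown optimum is fair and better. That partial merge lies on a finite list which does not depend on the metric, so the learner can guess it.

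Our first result settles the question of~\cite{GJKR}. With one bit per round, the expected number of unfair rounds is $O(p^2\log(k/\eps))$ for matrices of bounded norm. This is smaller by a factor of about $k^2$ than the bound they obtain from the full list of violations. The regret keeps its leading term $\tilde O(p\sqrt T)$ and acquires an additive term $2^{O(k)}p^2\log T$. We prove that exponential dependence on $k$ is necessary. The upper bound holds for any class of metrics with finite covering numbers, and it tolerates some wrong verdicts. For Mahalanobis metrics of bounded diameter we also give a polynomial-time learner, with larger additive terms.

Our second result concerns weak oracles, which must accept violations up to $\alpha$ and must reject violations beyond $\beta$. For metrics of bounded diameter, the dependence on $k$ is polynomial if $\beta<2\alpha$ and at least exponential if $\beta\ge2\alpha$. The exact oracle, $\alpha=\beta=0$, lies on the critical line.

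\paragraph*{The Value of an Explanation}
Naming a violated pair is a minimal explanation of a verdict, and our results measure what it is worth. It is not needed to keep the number of unfair rounds small. It is needed to learn quickly when the auditor's zone of indecision, $\beta-\alpha$, is at least as wide as the tolerance $\alpha$.

\paragraph*{Related Work}
The closest work is~\cite{GJKR} and its successors~\cite{BJW,BR,Bec}. The successors allow a tolerance and arbitrary similarity functions, and they compete with a fixed policy from a class. Their violation bounds grow as a power of $T$. All four papers need a violated pair to be identified. Other work elicits a metric by direct questions about a few individuals at a time~\cite{Ilv,Shah}, or learns unknown constraints from noisy measurements of their values~\cite{SY}. Convex optimization with a membership oracle~\cite{LSV} makes many queries to a single body, and requires the oracle's error to be much smaller than the radius of a ball inside that body. In our problem the body changes after each query, it may have empty interior, and the error may be comparable to the tolerance.

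We borrow several techniques besides the oracles and merges of~\cite{DIRS}. Testing optimality along indicator vectors is standard for L-convex sets~\cite{Mur}. Our first learner uses weighted majority~\cite{LW}. Playing a randomly perturbed median over a net appears, for a single threshold, in the contextual search algorithms of Liu, Paes Leme and Schneider~\cite{LPS}. Our polynomial-time learner is a cautious form of ellipsoid-based pricing~\cite{CLP}, with small rescaling steps in the spirit of~\cite{DV}. Our learner for weak oracles simulates a query algorithm on majority answers, as Heged\H us does~\cite{Heg}. It also adds weight to hypotheses that it may be shortchanging, as in apple tasting~\cite{HLL,CM} and feel-good Thompson sampling~\cite{Zha}. The lower bound is a needle-in-a-haystack argument of the kind used by Angluin~\cite{Ang}, applied to the two-class metrics of~\cite{DIRS}.

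\paragraph*{Organization}
Section~\ref{sec:def} sets up the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:alg} presents and analyzes the algorithms. Section~\ref{sec:assm} discusses our assumptions and proves the lower bound.

\section{Definitions}\label{sec:def}

Individuals are points of a universe $\X$ contained in the unit ball of $\R^p$. The learner knows a class $\cD$ of metrics on $\X$, where distinct points may be at distance zero. It does not know the true metric $d\in\cD$, nor the reward vector $\theta$, which satisfies $\|\theta\|_2\le1$. Throughout, $k,T\ge2$, $x_+=\max\{x,0\}$, and $\range(f)=\max_if_i-\min_if_i$.

\paragraph*{Policies and Rounds}
A \emph{policy} is a vector in
\[K=\Big\{\pi\in[0,1]^k:\ \sum_i\pi_i\in I\Big\}.\]
In \emph{selection}, the setting of~\cite{GJKR}, $I$ is $\{1\}$ or $[0,1]$ and at most one individual is chosen. In \emph{classification}, $I=[0,k]$ and individuals are chosen independently. We write $n$ for the largest number that can be chosen, so $n=1$ or $n=k$.

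In round $t$ an adversary, who has seen all earlier rounds, presents $x_1,\dots,x_k\in\X$. The learner picks $\pi^t\in K$, possibly at random, and individual $i$ is chosen with probability $\pi^t_i$. For each chosen individual the learner observes $\bar r^t_i=\ip{\theta}{x_i}$ plus conditionally $1$-subgaussian noise. It also receives a verdict on $\pi^t$.

Within a round we abbreviate $h(x_i,x_j)$ to $h_{ij}$, for any metric $h$.

\begin{definition}[Fairness]
For $f\in\R^k$ let $\viol_h(f)=\max_{i,j}(f_i-f_j-h_{ij})\ge0$. We call $f$ \emph{$\eps$-fair for $h$} if $\viol_h(f)\le\eps$. We omit $h$ when $h=d$, and omit $\eps$ when $\eps=0$.
\end{definition}

Fairness is unchanged by \emph{translation}, that is, by adding one constant to all coordinates. We measure a learner by
\[
\Reg=\sum_{t=1}^T\Big(\max_{\text{fair }\pi\in K}\ip{\bar r^t}{\pi}-\ip{\bar r^t}{\pi^t}\Big),
\qquad
U_\eps=\big|\{t:\pi^t\text{ is not $\eps$-fair}\}\big|.
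\]
Fairness is judged on the policy actually played, without averaging over the learner's coins.

\paragraph*{Oracles}
The following adapts the oracles of~\cite{DIRS} to randomized policies.

\begin{definition}[Strong and weak oracles]
Let $0\le\alpha\le\beta$. An \emph{$(\alpha,\beta)$-weak oracle} accepts every $\alpha$-fair policy and rejects every policy that is not $\beta$-fair. Its other verdicts are arbitrary and may depend on the history. The \emph{strong oracle} is the case $\alpha=\beta=0$. An oracle is \emph{$C$-corrupted} if it breaks these rules in at most $C$ rounds.
\end{definition}

The learner knows $\alpha,\beta,C$ and $T$. The strong oracle reports whether the list returned by the auditor of~\cite{GJKR} is empty.

\paragraph*{Nets}
An \emph{$\eta$-net} is a finite set $H\subseteq\cD$ such that each member of $\cD$ is within $\eta$ of some member of $H$ on all pairs. We write $h^*$ for a member of $H$ within $\eta$ of $d$. Let $N(\eta)$ be the least size of an $\eta$-net, and put
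\[L(\eta)=1+C+\ln N(\eta).\]
A \emph{Mahalanobis class of norm $R\ge1$} consists of metrics $\|A(x-x')\|_2$ with $A\in\R^{p\times p}$ and $\|A\|_F\le R$. A maximal set of its matrices that is $\eta/2$-separated in Frobenius norm gives an $\eta$-net. Comparing volumes shows that $N(\eta)\le(1+4R/\eta)^{p^2}$.

\section{Main Contributions}\label{sec:main}

\paragraph*{Learning from the strong oracle}
We begin with the model of~\cite{GJKR}, changing only the feedback.

\begin{theorem}\label{thm:strong}
Let $0<\eps\le1$ and $L=L(\eps^2/(8k^2))$. Given a $C$-corrupted strong oracle, there is a learner with
\[
\E\,U_\eps\le10L,\qquad \E\,\Reg=O\big(k3^kL+k\eps T+np\sqrt T\log T\big).
\]
In classification, $3^k$ can be replaced by $2^k$.
\end{theorem}

For selection with a Mahalanobis class, $C=0$ and $\eps=1/T$, this reads
\[
\E\,U_{1/T}=O\big(p^2\log(kRT)\big),\qquad
\E\,\Reg=O\big(k3^kp^2\log(kRT)+p\sqrt T\log T\big).
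\]
Both rates in $T$ from~\cite{GJKR} therefore survive.\footnote{Their fairness bound holds with probability one, also covers the number of violated pairs, and is achieved in polynomial time. Ours holds in expectation and counts rounds.} The learner keeps a weight for each member of a net, so its running time is exponential in $p^2$. A bound on the diameter lets us avoid this.

\begin{theorem}\label{thm:eff}
Let $\cD$ be a Mahalanobis class of norm $R$ that satisfies Assumption~\ref{assm} with $\alpha=0$, and let $0<\eps\le1$. Given an uncorrupted strong oracle, there is a learner with
\[
\E\,U_\eps\le P,\qquad \E\,\Reg=O\big(kP+np\sqrt T\log T\big),\qquad P=(kp)^{O(k)}\log T\,\log(2R/\eps).
\]
In each round it performs $\mathrm{poly}(k,p)$ operations on real numbers and solves at most one linear program in $k$ variables.
\end{theorem}

\paragraph*{Learning from a weak oracle}
A tolerance removes the exponential term, provided that it exceeds the zone of indecision.

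\begin{theorem}\label{thm:weak}
Let $\alpha\le\beta<2\alpha$, let $0<\eps\le2\alpha-\beta$, and put $L=L(\eps/8)$. Under Assumption~\ref{assm}, given a $C$-corrupted $(\alpha,\beta)$-weak oracle, there is a learner with
\[
\E\,U_{2\beta-\alpha+\eps}\le18L,\qquad
\E\,\Reg\le16k^2\sqrt{LT/\eps}+O\big(np\sqrt T\log T\big).
\]
It also satisfies $\E\,U_\beta\le9L+4k\sqrt{LT/\eps}$.
\end{theorem}

The first bound depends on neither $k$ nor $T$. The level $2\beta-\alpha+\eps$ is always below $3\alpha$, and it equals $\alpha+\eps$ when $\beta=\alpha$.

\paragraph*{The threshold}
One lower bound complements all three theorems.

\begin{theorem}\label{thm:lower}
Let $p=k\ge4$, $\beta\ge2\alpha\ge0$, $0<\Delta\le n/k$ and $0\le\eps\le\Delta/4$. There are a universe and a Mahalanobis class of norm $\sqrt k$, with $2^{k-2}$ members and all distances at most $\Delta$, with the following property. For every learner and every $T$, some instance with an uncorrupted $(\alpha,\beta)$-weak oracle has
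\[
\E[\Reg+U_\eps]\ \ge\ \frac{\Delta}{12}\min\{T,2^{k-4}\}.
\]
This holds even if the learner knows $\theta$ and all the contexts in advance.
\end{theorem}

Take $\alpha=\beta=0$, $\Delta=1/k$ and $T=2^{k-4}$. Then the additive term in Theorem~\ref{thm:strong} cannot be reduced below $2^k/\mathrm{poly}(k)$. In classification this matches the base of the exponent.

To see the threshold, consider classification on this class with $\Delta=1/2$, a fixed $0<\alpha\le1/24$, and $T=2^{k-4}$. Assumption~\ref{assm} holds. For every fixed $\beta\in[\alpha,2\alpha)$, Theorem~\ref{thm:weak} gives $\E[\Reg+U_{3\alpha}]\le\mathrm{poly}(k)\sqrt T$. At $\beta=2\alpha$, every learner has $\E[\Reg+U_{3\alpha}]\ge T/24$ on some instance.

\begin{remark}
The proofs of Theorems~\ref{thm:strong} and~\ref{thm:weak} use only that $d$ is nonnegative and symmetric, vanishes on the diagonal, and is close to a member of the net. They therefore cover auditors whose distances are approximately Mahalanobis, to within the accuracy of the net, even if the triangle inequality fails.
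\end{remark}

\paragraph*{Conclusion}
Unexplained verdicts suffice for online learning under an unknown metric. For an exact auditor they cost an additive term that is $2^{\Theta(k)}$ in its dependence on $k$. For a weak auditor and bounded diameter, a polynomial cost is achievable exactly when $\beta<2\alpha$. We leave three refinements open: the base of the exponent in selection, which lies between $2$ and $3$; upper bounds when $\beta\ge2\alpha$ and $\beta>0$; and polynomial running time with the guarantees of Theorems~\ref{thm:strong} and~\ref{thm:weak}.

\section{Learning Algorithms}\label{sec:alg}

We first dispose of the unknown rewards by optimism, as in~\cite{GJKR}. Each learner below is handed a \emph{score vector} $r^t\in[-1,1]^k$ along with the individuals. We will bound $U_\eps$ and the score regret
\[\SReg=\sum_{t=1}^T\Big(\max_{\text{fair }\pi\in K}\ip{r^t}{\pi}-\ip{r^t}{\pi^t}\Big)\]
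for arbitrary, adaptively chosen scores. Each round contributes at most $k$ to $\SReg$.

\begin{lemma}\label{lem:scores}
Scores can be computed in polynomial time so that $\E\,\Reg\le\E\,\SReg+O(np\sqrt T\log T)$.
\end{lemma}

\begin{proof}
Let $V_t=\mathrm{Id}+\sum_{t'<t}\bar x_{t'}\bar x_{t'}^\top$. Here $\bar x_t$ is the individual of largest $V_t^{-1}$-norm among those chosen in round $t$, or $0$ if nobody is chosen. Let $\hat\theta_t$ be the ridge regression estimate from $\bar x_1,\dots,\bar x_{t-1}$ and their rewards. We use two facts from \cite[Theorem~2 and Lemma~11]{APS}. With probability at least $1-1/T$,
\[\|\hat\theta_t-\theta\|_{V_t}\le\varrho:=1+\sqrt{(p+2)\ln(1+T)}\quad\text{for all }t\le T.\]
Also, $\sum_t\|\bar x_t\|^2_{V_t^{-1}}\le2p\ln(1+T)$ always holds.

Let $r^t_i$ be $\ip{\hat\theta_t}{x_i}+\varrho\|x_i\|_{V_t^{-1}}$, clipped to $[-1,1]$. On the event above, $0\le r_i^t-\bar r_i^t\le2\varrho\|x_i\|_{V_t^{-1}}$. Policies are nonnegative, so on this event
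\[\Reg-\SReg\le2\varrho\sum_t\sum_i\pi^t_i\|x_i\|_{V_t^{-1}}.\]
The double sum has expectation at most $n\,\E\sum_t\|\bar x_t\|_{V_t^{-1}}\le n\sqrt{2pT\ln(1+T)}$. Off the event $\Reg-\SReg\le4nT$, which adds at most $4n$ in expectation.
\end{proof}

The operations MergeOnes and MergeZeros of~\cite{DIRS} are the coordinatewise maximum and minimum. They are the cases $\varphi(x)=\max\{x,0\}$ and $\varphi(x)=\min\{x,0\}$ of the next lemma.

\begin{lemma}[Partial merges]\label{lem:merge}
Let $\varphi:\R\to\R$ be nondecreasing and $1$-Lipschitz, with $\varphi(0)=0$. If $\pi$ and $\pi'$ are fair, then so is $\pi''=\pi+\varphi(\pi'-\pi)$, where $\varphi$ acts on each coordinate. Each $\pi''_i$ lies between $\pi_i$ and $\pi'_i$.
\end{lemma}

\begin{proof}
Put $y=\pi'-\pi$. The number $\varphi(y_i)-\varphi(y_j)$ lies between $0$ and $y_i-y_j$. Hence $\pi''_i-\pi''_j$ lies between $\pi_i-\pi_j$ and $\pi'_i-\pi'_j$. Likewise $\varphi(y_i)$ lies between $0$ and $y_i$.
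\end{proof}

Write $\chi_S=\one_S/|S|$, with $\chi_\emptyset=0$. In selection, let $\Gamma$ be the set of vectors $\chi_S-\chi_{S'}$ with $S,S'\subseteq[k]$ disjoint, so that $|\Gamma|\le3^k$. In classification, let $\Gamma$ be the set of vectors $\pm\chi_S$, so that $|\Gamma|\le2^{k+1}$.

\begin{lemma}[Improving merges]\label{lem:local}
Let $\pi,\pi'\in K$ be fair, $r\in[-1,1]^k$ and $s>0$. If $\ip r{\pi'-\pi}\ge4ks$, then for some $g\in\Gamma$ the vector $\pi+sg$ is a fair policy and $\ip rg\ge2s$.
\end{lemma}

\begin{proof}
Put $y=\pi'-\pi$. The points $0,y_1,\dots,y_k$ cut out at most $k$ bounded intervals $J=[J^-,J^+]$ of positive length. If $J^-\ge0$, give $J$ the sign $\varsigma_J=1$ and the set $S_J=\{i:y_i\ge J^+\}$. Otherwise let $\varsigma_J=-1$ and $S_J=\{i:y_i\le J^-\}$. Give $J$ the mass $m_J=(J^+-J^-)|S_J|$. Then
\[y=\sum_J\varsigma_Jm_J\chi_{S_J},\qquad\sum_Jm_J=\|y\|_1\le k.\]
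Suppose $0\le m'_J\le m_J$ for all $J$. Then $\sum_J\varsigma_Jm'_J\chi_{S_J}=\varphi(y)$, where $\varphi(0)=0$ and $\varphi$ has slope $m'_J/m_J$ on $J$ and slope $0$ elsewhere. By Lemma~\ref{lem:merge}, adding this vector to $\pi$ gives a fair vector in $[0,1]^k$.

We now regroup the sum. In selection, as long as a positive interval $J$ and a negative interval $J'$ both have mass left, remove the smaller remaining mass $c$ from both and record the term $c(\chi_{S_J}-\chi_{S_{J'}})$. Then record what is left of each interval as a term by itself. In classification, skip the pairing. Each term exhausts an interval, so $y=\sum_jc_jg_j$ with at most $k$ terms, where $g_j\in\Gamma$, $c_j>0$ and $\sum_jc_j\le k$.

For $0\le c\le c_j$, the vector $\pi+cg_j$ is fair and lies in $[0,1]^k$, by the first paragraph. In classification it is therefore in $K$. In selection, the paired terms have coordinate sum zero. The unpaired terms have a common sign, and their coordinate sums add up to $\sum_iy_i$. So the coordinate sum of $\pi+cg_j$ lies between those of $\pi$ and $\pi'$, and again $\pi+cg_j\in K$.

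Since $|\ip r{g_j}|\le2$, the terms with $c_j<s$ contribute at most $2ks$ to $\ip ry$. The others contribute at least $2ks$, and their coefficients total at most $k$. One of them has $\ip r{g_j}\ge2s$.
\end{proof}

Individuals at distance zero must be treated exactly alike, so we need a way to make a nearly fair vector fair.

\begin{definition}[Shrink]
To form $\Shrink_\delta(f)$, sort the coordinates of $f$, replace each of the $k-1$ consecutive gaps $x$ by $(x-\delta)_+$, and translate to restore the mean.
\end{definition}

\begin{lemma}\label{lem:shrink}
Let $f'=\Shrink_\delta(f)$. If $f_i\ge f_j$, then
\[\big(f_i-f_j-(k-1)\delta\big)_+\ \le\ f'_i-f'_j\ \le\ (f_i-f_j-\delta)_+.\]
Moreover $\|f'-f\|_\infty\le k\delta$, and $f\in K$ implies $f'\in K$.
\end{lemma}

\begin{proof}
Sum over the gaps between $j$ and $i$. For the upper bound, use $\sum_l(x_l-\delta)_+\le(\sum_lx_l-\delta)_+$ for $x_l\ge0$. Since the means agree, $f'_i-f_i=\frac1k\sum_j[(f'_i-f'_j)-(f_i-f_j)]$. This gives the norm bound. It also shows that the largest coordinate does not rise and the smallest does not fall. The coordinate sum is unchanged.
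\end{proof}

\paragraph*{Informal Description of Merge Search}
Set $s=\eps/2$ and $\eta=s^2/(2k^2)$, and let $H$ be a smallest $\eta$-net. A hypothesis $h\in H$ \emph{admits} $\pi$ if $\viol_h(\pi)\le\eta$. It \emph{certifies} $\pi$ if $|\pi_i-\pi_j|\le(h_{ij}-\eta)_+$ for all $i,j$. An acceptance of $\pi$ \emph{refutes} the hypotheses that do not admit $\pi$, and a rejection refutes those that certify it. A correct verdict never refutes $h^*$.

The learner finds the best policy that a weighted majority admits, and shrinks it. If the result is unfair, playing it refutes the majority. If it is fair but poor, a lucky guess at an improving merge refutes the majority. The guesses are so small that unlucky ones do almost no harm.

\begin{algorithm}[ht]
\caption{Merge Search}\label{alg:merge}
Give each $h\in H$ weight $1$\;
\For{each round, with scores $r$}{
let $\pi^\circ$ maximize $\ip r\pi$ over the policies admitted by at least half of the weight\;
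let $\tilde\pi=\Shrink_{2\eta}(\pi^\circ)$\;
with probability $1/2$ play $\tilde\pi$\;
otherwise draw $g\in\Gamma$ uniformly, and play $\tilde\pi+sg$ if it lies in $K$ and $\tilde\pi$ if not\;
halve the weight of each hypothesis refuted by the verdict\;
}
\end{algorithm}

The maximum exists, because it is taken over a finite union of polytopes that contains $(1/k,\dots,1/k)$.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Call a round a \emph{hit} if the correct verdict on the policy played would refute at least half of the weight. An uncorrupted hit multiplies the total weight by at most $3/4$, and $h^*$ always has weight at least $2^{-C}$. So the number of hits is at most
\[C+\frac{\ln|H|+C\ln2}{\ln(4/3)}\le5L.\]
Each round has one of three types, determined before the learner tosses its coins.

\emph{Type 1: $\tilde\pi$ is not fair.} By Lemma~\ref{lem:shrink}, every hypothesis that admits $\pi^\circ$ certifies $\tilde\pi$. Playing $\tilde\pi$ is therefore a hit, and this has probability at least $1/2$. The expected number of such rounds is at most $10L$.

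\emph{Type 2: $\tilde\pi$ is fair, and some fair policy scores at least $4ks$ more.} Take $g$ from Lemma~\ref{lem:local}. The policy $\tilde\pi+sg$ is fair, and by Lemma~\ref{lem:shrink},
\[\ip r{\tilde\pi+sg}\ \ge\ \ip r{\pi^\circ}-2k^2\eta+2s^2\ >\ \ip r{\pi^\circ}.\]
By the choice of $\pi^\circ$, less than half of the weight admits $\tilde\pi+sg$. Playing it is a hit, and this has probability at least $1/(2|\Gamma|)$. The expected number of such rounds is at most $10|\Gamma|L$.

\emph{Type 3: all other rounds.} Here the score regret is at most $4ks+2s\le3k\eps$.

In types 2 and 3, the policy played is within $s$ of the fair policy $\tilde\pi$ in each coordinate, so it is $\eps$-fair. Hence $\E\,U_\eps\le10L$. Also $\E\,\SReg\le10k(|\Gamma|+1)L+3k\eps T$, and Lemma~\ref{lem:scores} finishes the proof.
\end{proof}

\paragraph*{Informal Description of Profile Search}
We turn to Theorem~\ref{thm:eff}. Regard $G=A^\top A$ and $\psi_{ij}=(x_i-x_j)(x_i-x_j)^\top$ as vectors in $\R^D$, where $D=p^2$. Then $d_{ij}^2=\ip{\psi_{ij}}G$, $\|\psi_{ij}\|_2\le4$ and $\|G\|_2\le R^2$.

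The learner keeps an ellipsoid with center $c$ and matrix $M$ that should contain $G$. To test its least certain pair $(u,v)$, it guesses the \emph{profile} $z\mapsto d_{vz}$, which is a fair vector. An acceptance proves that $d_{uv}$ is large. A rejection is only faint evidence that $d_{uv}$ is small, and the learner weighs it accordingly. Let $\Delta$ be the diameter bound of Assumption~\ref{assm}, and set
\[
\tau=\frac1{256D},\quad\zeta=\frac\tau{8k},\quad q=\zeta^k,\quad
\lambda=\frac q{25600\,D\ln T},\quad\kappa=\frac{\lambda q}2,\quad\nu=\frac\kappa{8D}.
\]

\begin{algorithm}[ht]
\caption{Profile Search}\label{alg:profile}
Set $c=0$ and $M=\mathrm{Id}/(4R^4)$\;
\For{each round, with scores $r$}{
let $\mu_{ij}=\ip{\psi_{ij}}c$, $\ \omega_{ij}=\|\psi_{ij}\|_{M^{-1}}$ and $J_{ij}=\big[\sqrt{(\mu_{ij}-\omega_{ij})_+},\sqrt{(\mu_{ij}+\omega_{ij})_+}\,\big]$\;
let $J_{uv}$ be a longest interval, of length $\Lambda$, and write $\psi,\mu,\omega$ for $\psi_{uv},\mu_{uv},\omega_{uv}$\;
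\eIf{$\Lambda\le\eps$}{
play a maximizer of $\ip r\pi$ over $\pi\in K$ subject to $\pi_i-\pi_j\le\max J_{ij}$ for all $i,j$\;
}{
(\emph{probe}) draw each $f_z$ independently and uniformly from $J_{vz}$, and cap it at $\Delta$\;
play a translate $\pi\in K$ of $\Shrink_{2\zeta\Lambda}(f)$\;
let $\xi=\one[\pi\text{ is accepted and }\pi_u-\pi_v\ge\sqrt{\mu_+}\,]-q/2$\;
set $c\leftarrow c+\lambda\xi M^{-1}\psi/\omega$, and then $M\leftarrow(1-\nu)(M+\kappa\psi\psi^\top/\omega^2)$\;
}}
\end{algorithm}

The translate exists by Assumption~\ref{assm}, because the shrunken vector has range at most $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
\emph{There are few probes.} In a probe $\eps<\Lambda\le\sqrt{2\omega}$, so $\kappa\psi\psi^\top/\omega^2$ has trace at most $64\kappa/\eps^4=\nu\cdot512D/\eps^4$. By induction $\tr M\le512D/\eps^4$, and hence $\det M\le(512/\eps^4)^D$. Each probe multiplies $\det M$ by $(1-\nu)^D(1+\kappa)\ge e^{-2D\nu+\kappa/2}=e^{\kappa/4}$. The number of probes is thus at most
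\[P_0=\frac{4D}\kappa\ln\frac{2048R^4}{\eps^4}=(kp)^{O(k)}\log T\,\log(2R/\eps).\]

Let $\Phi=\|G-c\|_M^2$. When $\Phi\le1$, Cauchy--Schwarz gives $d_{ij}\in J_{ij}$ for all pairs. A round without a probe is then $\eps$-fair and has score regret at most zero. It suffices to show that $\Phi\le1$ throughout, with probability at least $1-1/T$. The theorem then follows from Lemma~\ref{lem:scores}, with $P=P_0+1$.

\emph{The signal points the right way.} Consider a probe with $\Phi\le1$, and let $y=(d_{uv}^2-\mu)/\omega\in[-1,1]$. Say that the probe \emph{succeeds} if the indicator in $\xi$ equals $1$. Success implies $d_{uv}\ge\sqrt{\mu_+}$, and so $y\ge0$.

Conversely, suppose $y\ge\tau$. Each $J_{vz}$ contains $d_{vz}\le\Delta$ and has length at most $\Lambda$. So with probability at least $\zeta^k=q$, we have $|f_z-d_{vz}|\le\zeta\Lambda$ for all $z$. Suppose this happens. The triangle inequality gives $|f_i-f_j|\le d_{ij}+2\zeta\Lambda$, so $\pi$ is fair by Lemma~\ref{lem:shrink}. As $f_u\ge0=f_v$, the same lemma gives $\pi_u-\pi_v\ge(d_{uv}-2k\zeta\Lambda)_+$. If $\mu<0$, the probe succeeds. If $\mu\ge0$, then $\Lambda\le2\omega/\sqrt{\mu+\omega}$, and
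\[
d_{uv}\ \ge\ \sqrt{\mu+\tau\omega}\ \ge\ \sqrt\mu+\frac{\tau\omega}{2\sqrt{\mu+\omega}}\ \ge\ \sqrt\mu+\frac{\tau\Lambda}4\ =\ \sqrt\mu+2k\zeta\Lambda,
\]
so it succeeds in this case too.

Given the past, then, $\E\xi=-q/2$ if $y<0$, and $\E\xi\ge q/2$ if $y\ge\tau$. In between, $\E\xi\ge-q/2$. In all three cases
\begin{equation}\label{eq:signal}
\E[\xi y]\ge q|y|/2-q\tau.
\end{equation}

\emph{The ellipsoid keeps $G$.} Expanding the update shows that a probe replaces $\Phi$ by $(1-\nu)(\Phi+Y)$, where
\[Y=-2\lambda\xi y+\lambda^2\xi^2+\kappa(y-\lambda\xi)^2.\]
When $\Phi\le1$, we have $|Y|\le5\lambda$ and $\kappa(y-\lambda\xi)^2\le2\kappa y^2+2\kappa\lambda^2\le\lambda q|y|+\lambda^2$. With~\eqref{eq:signal}, this gives $\E Y\le2\lambda q\tau+2\lambda^2\le\nu/4$.

Let $\Phi_j$ be the value after the $j$th probe, so that $\Phi_0\le1/4$. Let $Z_j=Y_j-\E[Y_j\mid\text{past}]$ if the $j$th probe occurs and $\Phi_0,\dots,\Phi_{j-1}\le1$, and let $Z_j=0$ otherwise. If $\Phi_m$ is the first value above $1$, then unrolling the recursion gives
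\[1<\Phi_m\le\frac14+\sum_{j=1}^m(1-\nu)^{m-j+1}Z_j.\]
For fixed $m$, the summands are martingale differences bounded by $10\lambda(1-\nu)^{m-j+1}$. The squares of these bounds total at most $100\lambda^2/\nu$. By Azuma's inequality, the sum exceeds $1/2$ with probability at most $\exp(-\nu/(800\lambda^2))=T^{-2}$. A union bound over $m\le T$ completes the proof.
\end{proof}

\paragraph*{Intuition for Level Extraction}
For Theorem~\ref{thm:weak}, we first pretend that the learner may ask many questions about the same $k$ individuals. Fix $0<a\le b$ and $s>0$ such that
\[\sigma:=b-a+s\le a.\]
This is possible exactly when $b<2a$. An acceptance of $f$ \emph{contradicts} $h$ if $\viol_h(f)>b$, and a rejection contradicts $h$ if $\viol_h(f)\le a$.

For each root $v$, the extractor keeps an approximation to $z\mapsto\min\{h_{vz},\rho\}$, the merge of the profile of $v$ with a constant. It raises $\rho$ slowly. To test $u$, it pushes $u$ up and $v$ down. The tolerance absorbs the effect on every pair except $(u,v)$, so a rejection can be blamed on that pair. Every distance is measured directly from the root, so errors do not accumulate.

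\begin{algorithm}[ht]
\caption{Level Extraction}\label{alg:level}
\For{each root $v\in[k]$}{
set $\rho=0$ and $\ell_v(z)=0$ for all $z$, and mark every $z\ne v$ active\;
\While{$\rho+\sigma<\Delta$}{
\For{each active $u$}{
query $f$, where $f_v=-a$, $\ f_u=\rho+\sigma$, and $f_z=\ell_v(z)$ otherwise\;
if $f$ is rejected, mark $u$ inactive\;
}
set $\rho\leftarrow\rho+s$, and then $\ell_v(u)\leftarrow\rho$ for each active $u$\;
}}
\end{algorithm}

The \emph{companion} $f^-$ of a query $f$ is obtained by lowering $f_u$ from $\rho+\sigma$ to $\rho$.

\begin{lemma}\label{lem:level}
Let $\Delta\le1$. Whatever the answers, Algorithm~\ref{alg:level} makes at most $k^2/s$ queries, and the queries and their companions have range at most $\Delta+a$. Let $h$ be a metric with all distances at most $\Delta$.
\begin{enumerate}
\item If no answer before the query $f$ contradicts $h$, then $f^-$ is $a$-fair for $h$.
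\item If no answer contradicts $h$, then at the end $\ell_v(z)\le h_{vz}\le\ell_v(z)+\sigma$ for all $v,z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sigma\ge s$, each root uses at most $1/s$ levels. At level $\rho$, the values $\ell_v(z)$ lie in $[0,\rho]$ and equal $\rho$ for active $z$. This gives the bounds on the number and range of the queries.

Fix $v$. As long as $h$ is not contradicted, we maintain the invariant that $\ell_v(z)\le h_{vz}$ for all $z$, and $h_{vz}\le\ell_v(z)+\sigma$ for inactive $z\ne v$. It holds initially.

Assume the invariant when $u$ is queried. Let $g$ agree with the query except possibly at $u$, where $\rho\le g_u\le\min\{\rho+\sigma,h_{vu}\}$. We claim that $g_i-g_j\le h_{ij}+a$ for all $i,j$. For $i=v$ this is clear, because $g_v$ is the smallest coordinate. For $i\ne v$ we have $g_i\le\min\{\rho+\sigma,h_{vi}\}$, and there are three cases.
\begin{itemize}
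\item If $j=v$, then $g_i-g_j\le h_{vi}+a$.
\item If $j$ is active, then $g_j\ge\rho$, so $g_i-g_j\le\sigma\le a$.
\item If $j\ne v$ is inactive, then $g_i-g_j\le h_{vi}-h_{vj}+\sigma\le h_{ij}+a$.
\end{itemize}
This proves the claim. Taking $g_u=\rho=\ell_v(u)$ gives (1).

If $h_{vu}\ge\rho+\sigma$, the claim shows that the query itself is $a$-fair for $h$. So a rejection that does not contradict $h$ implies $h_{vu}<\rho+\sigma$. An acceptance that does not contradict $h$ implies $\rho+\sigma+a\le h_{vu}+b$, that is, $h_{vu}\ge\rho+s$. In both cases the invariant survives, including the update at the end of the level. On exit, every active $z$ has $\ell_v(z)+\sigma\ge\Delta\ge h_{vz}$. This gives (2).
\end{proof}

\paragraph*{From Many Queries to One}
Online, the learner may ask only one question. It therefore rehearses Level Extraction in private, giving each query the answer that contradicts less weight. Usually it plays the policy that the rehearsal recommends. Occasionally it plays the most disputed query, or the companion of that query. The companions serve to detect unfair queries. Hypotheses that were overruled in the rehearsal gain a little weight, so the truth cannot be overruled too often.

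Let $\eta=\eps/8$ and let $H$ be a smallest $\eta$-net. Set
\[
a=\alpha-\eta,\quad b=\beta+\eta,\quad s=\frac\eps2,\quad Q=\frac{2k^2}\eps,\quad
\gamma=\min\Big\{\frac12,\sqrt{\frac{8QL}T}\Big\},\quad\lambda=\frac\gamma{8Q}.
\]
Then $\sigma=\beta-\alpha+3\eps/4$, and $\eps\le2\alpha-\beta$ gives $\sigma+\eta\le a$. Since $|\viol_d-\viol_{h^*}|\le\eta$, an uncorrupted verdict never contradicts $h^*$. We write $w(B)$ for the fraction of the weight carried by $B\subseteq H$ at the start of the round.

\begin{algorithm}[ht]
\caption{Rehearsed Extraction}\label{alg:rehearse}
Give each $h\in H$ weight $1$\;
\For{each round, with scores $r$}{
simulate Algorithm~\ref{alg:level}, giving each query $f$ the answer that contradicts the smaller fraction $m(f)$ of the weight\;
let $B$ be the set of hypotheses contradicted so far, and abort as soon as $w(B)>1/2$\;
\eIf{the simulation was aborted}{
set $B=H$ and $\pi^\circ=(1/k,\dots,1/k)$\;
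}{
let $\pi^\circ$ maximize $\ip r\pi$ over $\pi\in K$ subject to $\pi_z-\pi_v\le\ell_v(z)+\sigma+\eta$ for all $v,z$\;
}
let $f$ be a simulated query with the largest $m(f)$, or let $f=f^-=0$ if there was none\;
play translates in $K$ of $f$ and of $f^-$ with probability $\gamma$ each, and $\pi^\circ$ otherwise\;
multiply the weights in $B$ by $1+\lambda$\;
halve the weight of each hypothesis contradicted by the real verdict\;
}
\end{algorithm}

The translates exist by Lemma~\ref{lem:level} and Assumption~\ref{assm}.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Three facts hold in every round.

(i) \emph{Either verdict on $f$ contradicts at least a fraction $w(B)/(2Q)$ of the weight.} If there were no queries, then $B$ is empty. Otherwise either verdict contradicts at least $m(f)$, and the simulated answers together contradict at most $Qm(f)$. So $w(B)\le Qm(f)$ without an abort, and $w(B)=1<2Qm(f)$ after one.

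(ii) \emph{Each of $f^-$ and $\pi^\circ$ is $a$-fair for at least half of the weight.} This is clear for constant vectors. When $f$ was asked, at most half of the weight had been contradicted, so Lemma~\ref{lem:level}(1) covers $f^-$. Without an abort, each $h\notin B$ has $\ell_v(z)+\sigma+\eta\le h_{vz}+a$ by Lemma~\ref{lem:level}(2). This covers $\pi^\circ$.

(iii) \emph{If $h^*\notin B$, then $\pi^\circ$ scores at least as much as every fair policy.} There was no abort, and $d_{vz}\le h^*_{vz}+\eta\le\ell_v(z)+\sigma+\eta$. So every fair policy is feasible for the linear program.

Let $W_t$ be the total weight at the start of round $t$, and let $X_t$ be the fraction contradicted by the real verdict. Then $\ln(W_{t+1}/W_t)\le\lambda w(B)-X_t/2$. By (i), the conditional expectation of $X_t$ is at least $\gamma w(B)/(2Q)=4\lambda w(B)$, whether or not the verdict is corrupted. Hence
\[\E\ln W_{T+1}\le\ln|H|-\frac14\,\E\sum_tX_t.\]
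Let $Z$ count the rounds with $h^*\in B$. The weight of $h^*$ alone gives $\ln W_{T+1}\ge Z\ln(1+\lambda)-C\ln2\ge\lambda Z/2-C$. Therefore
\begin{equation}\label{eq:potential}
\frac\lambda2\,\E Z+\frac14\,\E\sum_tX_t\le L.
\end{equation}

\emph{Regret.} By (iii) and~\eqref{eq:potential},
\[\E\,\SReg\le k(2\gamma T+\E Z)\le k(2\gamma T+16QL/\gamma).\]
If $\gamma<1/2$, this equals $4k\sqrt{8QLT}=16k^2\sqrt{LT/\eps}$. If $\gamma=1/2$, then $T\le32QL$ and the trivial bound $kT$ is already smaller than that. Now apply Lemma~\ref{lem:scores}.

\emph{Fairness.} Call a round an \emph{alarm} if the learner chooses $f^-$ or $\pi^\circ$ and the policy played is not $\beta$-fair. An uncorrupted alarm is rejected, and then $X_t\ge1/2$ by (ii). By~\eqref{eq:potential}, the expected number of alarms is at most $8L+C\le9L$. Every other round that is not $\beta$-fair plays $f$, so $\E\,U_\beta\le9L+\gamma T\le9L+4k\sqrt{LT/\eps}$.

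Finally, $f$ and $f^-$ differ in at most one coordinate, by $\sigma$. If $f$ is not $(\beta+\sigma)$-fair, then $f^-$ is not $\beta$-fair. The two are played with equal probability. So the expected number of rounds that play such an $f$ is at most the expected number of alarms. Thus $\E\,U_{\beta+\sigma}\le18L$, and $\beta+\sigma\le2\beta-\alpha+\eps$.
\end{proof}

\section{Discussion on Assumptions}\label{sec:assm}

Theorem~\ref{thm:strong} places no restriction on the size of the distances. Theorems~\ref{thm:eff} and~\ref{thm:weak} use the following one.

\begin{assumption}[Bounded diameter]\label{assm}
All distances in $\cD$ are at most a known $\Delta$, where $\Delta+\alpha\le1$ in classification and $\Delta+\alpha\le1/k$ in selection.
\end{assumption}

Its purpose is to let the learner play its questions. Every vector of range at most $\Delta+\alpha$ has a translate in $K$: subtract the smallest coordinate and, if $I=\{1\}$, spread the missing mass evenly. In classification the assumption is mild. The oracle must tolerate any treatment of a pair at distance $1-\alpha$ or more, so its verdicts remain legal when distances are truncated at $1-\alpha$. In selection it is a real restriction, since it puts distances on the scale of the uniform probability $1/k$.

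The other hypothesis of Theorem~\ref{thm:weak}, that $\beta<2\alpha$, cannot be relaxed. The reason is that when two probabilities differ by more than $2\alpha$, no third probability is within $\alpha$ of both. A policy that separates one pair so widely must take a position on everybody.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\X=\{0,e_1,\dots,e_k\}$ and $\theta=(e_1-e_2)/\sqrt2$, with no noise. For each $S\subseteq[k]$ with $1\in S$ and $2\notin S$, let
\[d_S(x,x')=\Delta\,|\ip{\one_S}{x-x'}|.\]
These are $2^{k-2}$ Mahalanobis metrics of norm at most $\sqrt k$, with all distances at most $\Delta$. The distance between $e_i$ and $e_j$ is $\Delta$ if $S$ separates $i$ from $j$, and $0$ otherwise.

The adversary presents $e_1,\dots,e_k$ in each of the first $T_0=\min\{T,2^{k-4}\}$ rounds. Afterwards it presents $k$ copies of $0$. The later rounds have zero regret and can be ignored. A translate of $\Delta\one_S$ lies in $K$, so the best fair reward in an early round is $\Delta/\sqrt2$.

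The oracle accepts $\pi$ if and only if $\range(\pi)\le\beta$ or $\pi$ is $\alpha$-fair for $d_S$. This is an $(\alpha,\beta)$-weak oracle. When $\alpha=\beta=0$ it is the strong oracle.

We claim that for any $c\ge0$, a policy $\pi$ of range greater than $2c$ is $c$-fair for at most one $d_S$. Let $u$ and $v$ index a largest and a smallest coordinate. If $\pi$ is $c$-fair for $d_S$, then $S$ separates $u$ from $v$. Each other $\pi_z$ differs by more than $c$ from $\pi_u$ or from $\pi_v$, and $S$ must separate $z$ from that index. This determines the partition, and the condition $1\in S$ then determines $S$.

Run the learner against a dummy oracle that accepts exactly the policies of range at most $\beta$. Say that a policy \emph{exposes} $S$ if it has range above $\beta$ and is $\alpha$-fair for $d_S$, or if it has range above $2\eps$ and is $\eps$-fair for $d_S$. Since $\beta\ge2\alpha$, each policy exposes at most two sets. Draw $S$ uniformly, independently of the dummy run. It is exposed in the first $T_0$ rounds with probability at most $2T_0/2^{k-2}\le1/2$.

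If $S$ is not exposed, then the real run with the same coins coincides with the dummy run for $T_0$ rounds. Each policy in those rounds has range at most $2\eps$ or is not $\eps$-fair. A round contributes
\[\frac{\Delta-(\pi_1-\pi_2)}{\sqrt2}+\one[\pi\text{ is not $\eps$-fair}]\]
to $\Reg+U_\eps$, and in both cases this is at least $(\Delta-2\eps)/\sqrt2$. In any run at all it is at least $-\eps/\sqrt2$, because an $\eps$-fair policy has $\pi_1-\pi_2\le\Delta+\eps$. Averaging over $S$,
\[
\E[\Reg+U_\eps]\ \ge\ T_0\,\frac{\Delta-3\eps}{2\sqrt2}\ \ge\ \frac{T_0\Delta}{8\sqrt2}\ \ge\ \frac{T_0\Delta}{12}.
\]
Some fixed $S$ attains this bound.
\end{proof}

\end{document}
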